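# Outer-approximate reflections can square the cost of the Douglas-Rachford method

Claude

*Autonomous unpublished manuscript*

## Abstract

Araújo showed that alternating projections and circumcentered reflections, applied to a closed convex set and an affine subspace, tolerate outer-approximate projections of fixed accuracy $\gamma$. Under an error bound with constant $\omega$, both need $O(\omega^{-2})$ iterations per digit. We prove that this result does not extend to the Douglas-Rachford method. For sets that are transversal with constant $\omega$, its worst-case asymptotic cost rises from order $\omega^{-2}$ to order $\omega^{-4}$, for every fixed $\gamma\in(0,1)$. We find the exact worst-case rate when the convex set is affine, and also for all closed convex sets when accuracy is measured by the depth of the cut. The order $\omega^{-4}$ is attained even by subgradient projections under Slater's condition. We also determine the order of the damping that restores $\omega^{-2}$.

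## 1 Introduction

Our subject is the convex feasibility problem
$$\text{find } x^*\in S:=K\cap U,$$
where $K\subset\mathbb R^n$ is closed and convex, $U$ is an affine subspace and $S\ne\emptyset$. Any feasibility problem with finitely many closed convex sets takes this form in Pierra's product space [12].

Three standard algorithms for it are the Method of Alternating Projections (MAP), the Circumcentered-Reflection Method (CRM) and the Douglas-Rachford Method (DRM). Building on Fukushima [9], Araújo [2] replaced the projection onto $K$ by a projection onto a separating hyperplane that shrinks the distance to $K$ by a factor $\gamma<1$; see also [3]. The resulting versions of MAP and CRM are called AMAP and CARM. Under an error bound with constant $\omega$, both converge with rate at most $\sqrt{1-(1-\gamma)^2\omega^2}$. DRM was left out for lack of a suitable approximate version [2, Sections 3.4.3 and 7.1].

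We determine how far these results extend towards DRM. The direct analogue, which we call ADRM, can stall under the error bound alone, so we assume that the sets are transversal with constant $\omega$. Its rate is then at most $\sqrt{1-\Lambda(\omega,\kappa)}$, where
$$\Lambda(\omega,\kappa):=\frac{2\omega^4}{2\omega^2+\kappa^2+\kappa\sqrt{\kappa^2+4\omega^2(1-\omega^2)}}.\tag{1.1}$$
One can always take $\kappa=\gamma/(1-\gamma)$. If $K$ is affine, or if the cuts have relative depth at least $\sqrt{1-\gamma^2}$, one can take $\kappa=\gamma/\sqrt{1-\gamma^2}$. With this second value, the bound is attained in $\mathbb R^4$ for all $\omega,\gamma\in(0,1)$.

At $\kappa=0$ we recover $\sqrt{1-\omega^2}$, the rate of exact DRM for subspaces [4]. In general, $1/\Lambda$ has order $\omega^{-2}+\kappa^2\omega^{-4}$. Thus, as $\omega\to0$, ADRM keeps the worst-case order of DRM only if $\gamma=O(\omega)$, whereas AMAP and CARM accept any fixed $\gamma$.

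Section 2 collects definitions and known facts, and Section 3 reviews related methods. Section 4 proves upper bounds for a family of iterations joining AMAP to ADRM. Section 5 gives the matching examples and the damping threshold. Section 6 reproduces the slowdown with subgradient projections, and Section 7 lists what remains open.

## 2 Preliminary concepts

Results quoted from the literature are labelled as facts.

### 2.1 Notation

After a translation, $U$ is a linear subspace. We write $P_X$ for the projector onto a closed convex set $X$, $R_X:=2P_X-\mathrm{Id}$ for the reflector and $N_X$ for the normal cone. We abbreviate
$$x':=P_Ux,\qquad x'':=x-x'.$$
Throughout, $\omega,\gamma\in(0,1)$, and
$$c:=\sqrt{1-\omega^2},\qquad \kappa_\gamma:=\gamma/\sqrt{1-\gamma^2}.$$
The *rate* of a sequence $(x^k)$ is $r:=\limsup_k\operatorname{dist}(x^k,S)^{1/k}$. For $r$ near $1$, the asymptotic number of iterations per digit has order $1/(1-r^2)$. We identify $\mathbb C$ with the Euclidean plane.

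### 2.2 Fejér monotonicity and normal cones

**Fact 2.1** (Fejér monotone sequences [5, Chapter 5])**.** *Suppose that $\|x^{k+1}-s\|\le\|x^k-s\|$ for all $k$ and all $s\in S$, and that $(x^k)$ has a cluster point $\bar x\in S$. Then $x^k\to\bar x$ and $\|x^k-\bar x\|\le2\operatorname{dist}(x^k,S)$.*

**Fact 2.2** (Sum rule [13, Theorem 6.42])**.** *Let $X,Y$ be closed and convex, and let $s\in X\cap Y$. If $N_X(s)\cap(-N_Y(s))=\{0\}$, then $N_{X\cap Y}(s)=N_X(s)+N_Y(s)$. The hypothesis holds when $Y$ meets the interior of $X$.*

### 2.3 Outer-approximate projections

**Definition 2.3** (Outer-approximate projector [2, Definition 4.1])**.** A map $\tilde P:\mathbb R^n\to\mathbb R^n$ is a *$\gamma$-outer-approximate projector* for $K$ if, for every $x$,

(i) $\operatorname{dist}(\tilde Px,K)\le\gamma\operatorname{dist}(x,K)$;

(ii) $\langle x-\tilde Px,\,y-\tilde Px\rangle\le0$ for all $y\in K$.

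These properties give, for every $y\in K$,
$$\|x-\tilde Px\|\ge(1-\gamma)\operatorname{dist}(x,K),\qquad \|\tilde Px-y\|^2\le\|x-y\|^2-\|x-\tilde Px\|^2.\tag{2.1}$$

**Definition 2.4** (Deep projector)**.** A map satisfying (ii) is *$\gamma$-deep* if $\|x-\tilde Px\|\ge\sqrt{1-\gamma^2}\operatorname{dist}(x,K)$ for every $x$.

Such maps are also known as linearly regular cutters [6]. A $\gamma$-deep map satisfies (i), by the second inequality of (2.1) with $y=P_Kx$.

### 2.4 Error bound and transversality

**Assumption EB** (Error bound)**.** $\operatorname{dist}(y,K)\ge\omega\operatorname{dist}(y,S)$ for all $y\in U$.

**Assumption T** (Transversality)**.** $\|u'\|\ge\omega\|u\|$ for all $s\in S$ and $u\in N_K(s)$.

Assumption T holds for some $\omega$ if $S$ is compact and $U$ meets the interior of $K$. For subspaces with $K+U=\mathbb R^n$, it holds for every $\omega$ up to the sine of the Friedrichs angle.

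Assumption T implies EB with the same constant. Indeed, let $y\in U\setminus S$ and $s=P_Sy$. By Fact 2.2, $y-s=u'$ for some $u\in N_K(s)$. Therefore
$$\operatorname{dist}(y,K)\ge\frac{\langle u,y-s\rangle}{\|u\|}=\frac{\|u'\|^2}{\|u\|}\ge\omega\|y-s\|.$$

## 3 Review of methods with approximate projections

Let $\tilde R:=2\tilde P-\mathrm{Id}$. AMAP iterates $P_U\tilde P$. CARM maps $x\in U$ to the circumcenter of $x$, $\tilde Rx$ and $R_U\tilde Rx$.

**Fact 3.1** (AMAP and CARM [2, Lemma 5.1 and Proposition 7.2])**.** *Let $x\in U\setminus K$ and $v:=x-\tilde Px$. The CARM step is $x-(\|v\|^2/\|v'\|^2)v'$. Under EB, one step of AMAP or CARM multiplies $\operatorname{dist}(x,S)$ by at most $\sqrt{1-(1-\gamma)^2\omega^2}$.*

Exact DRM converges linearly under transversality [11]. For subspaces, its rate is the cosine of the Friedrichs angle [4].

The closest work on inexact versions concerns cutters. Díaz Millán, Lindstrom and Roshchina [8] prove convergence when both cutters are relaxed by less than a full reflection. Their Example 5 shows that full reflections can create fixed points that yield no solution. Cegielski, Reich and Zalas [6] obtain linear rates when the product of the two relaxation parameters is less than $4$. For ADRM this product equals $4$.

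Other inexact versions of DRM use feasible approximate projections [7] or tie the tolerance to the residual of the splitting [14]. We know of no earlier sharp rate for DRM under Definition 2.3 or 2.4.

## 4 Approximate Douglas-Rachford Method - ADRM

Fix a $\gamma$-outer-approximate projector $\tilde P$. The ADRM operator is $T_1:=\frac12(\mathrm{Id}+R_U\tilde R)$. For $\beta\in[0,1]$, set
$$T_\beta:=(1-\beta)P_U\tilde P+\beta T_1.$$
Thus $T_0$ is AMAP. With exact projections, this family is due to Thao [15]. Writing $p:=\tilde Px$ and $v:=x-p$, we have $T_1x=v+P_U(p-v)$, and so
$$T_\beta x=p'+\beta v''.\tag{4.1}$$

### 4.1 Convergence

**Proposition 4.1** (Convergence)**.** *Suppose that $\beta<1$ or that T holds. Then every sequence $x^{k+1}=T_\beta x^k$ is Fejér monotone with respect to $S$ and converges to a point of $S$. Moreover, $x^k-\tilde Px^k\to0$.*

*Proof.* For $s\in S$, (4.1) and (2.1) give
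$$\begin{aligned}\|T_\beta x-s\|^2&=\|p-s\|^2-\|p''\|^2+\beta^2\|v''\|^2\\&\le\|x-s\|^2-\|p''\|^2-\|v'\|^2-(1-\beta^2)\|v''\|^2.\end{aligned}$$
Hence $x^k$, $p^k:=\tilde Px^k$ and $v^k:=x^k-p^k$ are bounded, and the three subtracted terms tend to zero.

Let $(\bar p,\bar v)$ be a cluster point of $(p^k,v^k)$. Then $\bar p\in U$ and $\bar v\perp U$. If $\beta<1$, then $\bar v=0$. Otherwise, Definition 2.3(ii) gives $\langle\bar v,y-s\rangle=\langle\bar v,y-\bar p\rangle\le0$ for all $y\in K$. Thus $\bar v\in N_K(s)$, and T forces $\bar v=0$.

So $v^k\to0$. Consequently $(x^k)''\to0$ and, by (2.1), $\operatorname{dist}(x^k,K)\to0$. Fact 2.1 completes the proof. □

### 4.2 Linear convergence

We need three lemmas. The first extends the error bound to points outside $U$.

**Lemma 4.2** (Error bound off the subspace)**.** *Under EB, every $p\in\mathbb R^n$ satisfies*
$$\omega\operatorname{dist}(p',S)\le c\|p''\|+\operatorname{dist}(p,K).$$

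*Proof.* Put $s:=P_Sp'$, $D:=\|p'-s\|$ and $h:=\|p''\|$. We may assume $D>0$. For $t\ge0$, the point $y:=s+t(p'-s)/D$ lies in $U$ and has $P_Sy=s$. Hence
$$\operatorname{dist}(p,K)\ge\operatorname{dist}(y,K)-\|p-y\|\ge\omega t-\sqrt{(t-D)^2+h^2}.$$
At $t=D+\omega h/c$, the right-hand side equals $\omega D-ch$. □

For $p\in K$, the lemma gives $\operatorname{dist}(p,U)\ge\omega\operatorname{dist}(p,S)$. So EB is equivalent to the two-sided error bound assumed in [2].

**Lemma 4.3** (Residual of an approximate projection)**.** *Set $\kappa:=\kappa_\gamma$ if $\tilde P$ is $\gamma$-deep or $K$ is affine, and $\kappa:=\gamma/(1-\gamma)$ otherwise. For every $x$ there is $\tau\ge\|v\|$ such that*
$$\operatorname{dist}^2(x,S)=\operatorname{dist}^2(p,S)+\tau^2,\qquad\operatorname{dist}(p,K)\le\kappa\tau.$$

*Proof.* By (2.1) with $y=P_Sx$, the equality defines a number $\tau\ge\|v\|$. Put $d:=\operatorname{dist}(x,K)$, so that $\operatorname{dist}(p,K)\le\gamma d$. It remains to bound $\tau$ from below.

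In general $\tau\ge(1-\gamma)d$ by (2.1). If $\tilde P$ is $\gamma$-deep, then $\tau\ge\sqrt{1-\gamma^2}\,d$.

If $K$ is affine, Definition 2.3(ii) forces $v\perp K-K$, so $P_Kp=P_Kx$. Also, $\operatorname{dist}^2(z,S)=\operatorname{dist}^2(z,K)+\operatorname{dist}^2(P_Kz,S)$ for all $z$. Hence $\tau^2=d^2-\operatorname{dist}^2(p,K)\ge(1-\gamma^2)d^2$. □

For $\sigma\in(0,1]$ and $\kappa>0$, let $\lambda=\lambda(\omega,\sigma,\kappa)$ be the smaller root of
$$(\omega^2-\lambda)(\sigma^2-\lambda)=\kappa^2\lambda(1-\lambda).\tag{4.2}$$
The left side minus the right side is a convex quadratic, positive at $0$ and negative at $\min\{\omega^2,\sigma^2\}$. So both roots are positive, and only $\lambda$ lies below that minimum. The reciprocals of the roots sum to $(\omega^2+\sigma^2+\kappa^2)/(\omega^2\sigma^2)$, which gives
$$\frac{\omega^2\sigma^2}{\omega^2+\sigma^2+\kappa^2}\le\lambda\le\frac{2\omega^2\sigma^2}{\omega^2+\sigma^2+\kappa^2}.\tag{4.3}$$
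Solving (4.2) with $\sigma=\omega$ gives $\lambda(\omega,\omega,\kappa)=\Lambda(\omega,\kappa)$.

**Lemma 4.4** (A scalar inequality)**.** *If $D,h,\tau\ge0$ and $\omega D\le ch+\kappa\tau$, then*
$$h^2+\sigma^2\tau^2\ge\lambda\,(D^2+h^2+\tau^2).$$

*Proof.* By the Cauchy-Schwarz inequality,
$$\omega^2D^2\le\left(\frac{c^2}{1-\lambda}+\frac{\kappa^2}{\sigma^2-\lambda}\right)\Big((1-\lambda)h^2+(\sigma^2-\lambda)\tau^2\Big).$$
By (4.2), the first factor equals
$$\frac{1-\omega^2}{1-\lambda}+\frac{\omega^2-\lambda}{\lambda(1-\lambda)}=\frac{\omega^2}{\lambda}.$$
Multiplying by $\lambda/\omega^2$ and rearranging gives the claim. □

**Theorem 4.5** (Upper bounds)**.** *Let $\kappa$ be as in Lemma 4.3, and let $x^{k+1}=T_\beta x^k$ with $x^0\in\mathbb R^n$.*

(i) *If EB holds and $\beta<1$, every step multiplies the distance to $S$ by at most $\big(1-\lambda(\omega,\sqrt{1-\beta^2},\kappa)\big)^{1/2}$.*

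(ii) *If T holds and $\beta\in[0,1]$, the rate is at most $\big(1-\lambda(\omega,\sqrt{1-\beta^2c^2},\kappa)\big)^{1/2}$. If $K$ is also affine, this factor is valid at every step.*

*In particular, under T the rate of ADRM is at most $\sqrt{1-\Lambda(\omega,\kappa)}$.*

*Proof.* Consider a step at which $\|v''\|\le\chi\|v\|$, where $\sigma^2:=1-\beta^2\chi^2>0$. Put $D:=\operatorname{dist}(p',S)$ and $h:=\|p''\|$, and take $\tau$ from Lemma 4.3. Since $S\subset U$,
$$\operatorname{dist}^2(x,S)=D^2+h^2+\tau^2,\qquad \operatorname{dist}^2(T_\beta x,S)=D^2+\beta^2\|v''\|^2\le D^2+(1-\sigma^2)\tau^2.$$
Lemmas 4.2 and 4.3 give $\omega D\le ch+\kappa\tau$. Lemma 4.4 then yields
$$\operatorname{dist}^2(T_\beta x,S)\le\big(1-\lambda(\omega,\sigma,\kappa)\big)\operatorname{dist}^2(x,S).$$
Taking $\chi=1$ proves (i).

For (ii), Proposition 4.1 gives $p^k\to\bar x\in S$. By Definition 2.3(ii), every cluster point of the vectors $v^k/\|v^k\|$, with $v^k\neq0$, belongs to $N_K(\bar x)$. By T, any $\chi\in(c,1)$ is therefore admissible for all large $k$. Let $\chi\downarrow c$ and use the continuity of $\lambda$.

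If $K$ is affine, each $v^k$ belongs to $N_K(\bar x)$, so $\chi=c$ is admissible at every step. □

By Fact 2.1, the same constants bound the R-linear convergence of the iterates. For $\beta=0$, we have $\lambda=\omega^2/(1+\kappa^2)\ge(1-\gamma)^2\omega^2$, so the theorem contains the AMAP bound of Fact 3.1.

## 5 Comparing ADRM, AMAP and CARM

In this section $\kappa:=\kappa_\gamma$ and $\zeta:=1/(1+i\kappa)$.

**Lemma 5.1** (Twisted projector)**.** *Let $K$ be a subspace of codimension two, and identify $K^\perp$ isometrically with $\mathbb C$. Then the linear map $\tilde Px:=x-\zeta\,(x-P_Kx)$ is $\gamma$-deep.*

*Proof.* Let $b:=x-P_Kx$, so that $v=\zeta b$. This vector is orthogonal to $K$. It is also orthogonal to $p-P_Kx=(1-\zeta)b=i\kappa v$. So Definition 2.3(ii) holds with equality. Finally, $\|v\|=|\zeta|\,|b|=\sqrt{1-\gamma^2}\operatorname{dist}(x,K)$. □

The corresponding $\tilde R$ rotates $K^\perp$ by $\pi-2\arcsin\gamma$. It is what one obtains by reflecting successively through two hyperplanes defining $K$ whose unit normals have inner product $\gamma$ instead of $0$.

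### 5.1 The exact worst-case rate

In $\mathbb C^2=\mathbb R^4$, let
$$U:=\mathbb C\times\{0\},\qquad K:=\{(y,w):\omega y+cw=0\},\tag{5.1}$$
and use the twisted projector. Then $S=\{0\}$. The normals to $K$ are the vectors $(\omega m,cm)$ with $m\in\mathbb C$, so T holds. By (4.1),
$$T_\beta(y,w)=(y-\omega m,\ \beta cm),\qquad m:=\zeta(\omega y+cw).\tag{5.2}$$

Here $R_U\tilde R$ is a product of two complex reflections with unequal phases. Such a mismatch is known to spoil Grover's quantum search [10], and the same effect underlies the next result.

**Theorem 5.2** (Sharpness)**.** *Let $\rho:=\sqrt{1-\Lambda(\omega,\kappa_\gamma)}$. On (5.1), for every $x^0\in U$ and every $k$, ADRM satisfies*
$$\frac{\rho^k}{\sqrt2}\|x^0\|\le\operatorname{dist}(x^k,S)\le\rho^k\|x^0\|,\qquad \operatorname{dist}(P_Ux^k,S)\ge\frac{\kappa\,\rho^k}{\sqrt{\kappa^2+4\omega^2c^2}}\|x^0\|.$$
*The lower bound on $\operatorname{dist}(x^k,S)$ also holds for $x^{k+1}=(1-\alpha_k)x^k+\alpha_kT_1x^k$, with arbitrary real $\alpha_k$, even if they are chosen adaptively.*

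*Proof.* Let $t_1>0>t_2$ be the roots of
$$\omega^2t^2-\kappa t-c^2=0.\tag{5.3}$$
Put $f_j:=(i\omega t_j,c)$ and $z_j:=it_j/(1+it_j)$. Equation (5.3) is equivalent to
$$(c^2+i\omega^2t)(1+it)=it(1+i\kappa).$$
So at $f_j$ the number $m$ in (5.2) equals $z_j$. Since $it_j-z_j=it_jz_j$, we get $T_1f_j=z_jf_j$. The two eigenvectors are orthogonal in $\mathbb C^2$, because $\omega^2t_1t_2+c^2=0$.

Let $\mu:=1-|z_1|^2=1/(1+t_1^2)$. Equation (5.3) gives $\omega^2-\mu=\kappa t_1\mu>0$. Squaring, we obtain $(\omega^2-\mu)^2=\kappa^2\mu(1-\mu)$. Thus $\mu$ is the smaller root of (4.2) with $\sigma=\omega$, and $|z_1|=\rho$. Since $t_1+t_2>0$, we also have $|z_2|<\rho$.

The components of $(1,0)$ along $f_1$ and $f_2$ have squared norms
$$\pi_j=\frac{\omega^2t_j^2}{c^2+\omega^2t_j^2}=\frac{|t_j|}{t_1-t_2}.$$
Therefore
$$\|x^k\|^2=\big(\pi_1|z_1|^{2k}+\pi_2|z_2|^{2k}\big)\|x^0\|^2,\qquad\|P_Ux^k\|=|\pi_1z_1^k+\pi_2z_2^k|\,\|x^0\|.$$
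The stated bounds follow from $\pi_1+\pi_2=1$ and $\pi_1-\pi_2=\kappa/\sqrt{\kappa^2+4\omega^2c^2}$.

A relaxed step multiplies the component along $f_1$ by $(1-\alpha_k+it_1)/(1+it_1)$. This number has modulus at least $\rho$. □

**Corollary 5.3** (Worst-case rate of ADRM)**.** *Consider the supremum of the rates of ADRM over all dimensions, all starting points and all pairs $K,U$ satisfying T.*

(i) *For $\gamma$-deep projectors, it equals $\sqrt{1-\Lambda(\omega,\kappa_\gamma)}$.*

(ii) *For $\gamma$-outer-approximate projectors and affine $K$, it has the same value.*

(iii) *For $\gamma$-outer-approximate projectors and closed convex $K$, it equals $\sqrt{1-G}$, where*
$$\frac{1-\gamma}{1+\gamma}\,\Lambda(\omega,\kappa_\gamma)\le G\le\Lambda(\omega,\kappa_\gamma).$$

*Proof.* Combine Theorems 4.5 and 5.2. For (iii), note from (1.1) that $a^2\Lambda(\omega,a)$ increases with $a>0$, and compare $a=\kappa_\gamma$ with $a=\gamma/(1-\gamma)$. □

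For fixed $\gamma$ and $\omega\to0$, we have $\Lambda(\omega,\kappa_\gamma)\sim(1-\gamma^2)\omega^4/\gamma^2$.

The methods of [2] have no such difficulty on (5.1). On $U$, AMAP is multiplication by $1-\zeta\omega^2$. By Fact 3.1, CARM is multiplication by $1-\zeta$. Table 5.1 evaluates these formulas.

| Method | Rate on (5.1) | Iterations per decimal digit |
|---|---|---|
| CARM | $\gamma$ | $1$ |
| AMAP | $\sqrt{1-(1-\gamma^2)\omega^2(2-\omega^2)}$ | $2.3\times10^4$ |
| Exact DRM | $\sqrt{1-\omega^2}$ | $4.6\times10^4$ |
| ADRM | $\sqrt{1-\Lambda(\omega,\kappa_\gamma)}$ | $4.7\times10^6$ |

Table 5.1: Rates, and asymptotic iteration counts for $\omega=0.01$ and $\gamma=0.1$.

### 5.2 How much damping is needed

**Theorem 5.4** (Damping threshold)**.** *Let $r_\beta$ be the supremum of the rates of $x^{k+1}=T_\beta x^k$ over the instances of Corollary 5.3(i). Put $\delta:=1-\beta+\beta\omega^2$. Then, for every $\beta\in[0,1]$,*
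$$\frac{\omega^2}{3}\min\Big\{1,\frac{\delta}{\kappa_\gamma^2}\Big\}\le1-r_\beta^2\le8\,\omega^2\frac{\delta}{\kappa_\gamma^2}.$$

*Proof.* We have $1-\beta^2c^2\ge1-\beta c^2=\delta\ge\omega^2$. Theorem 4.5(ii) and (4.3) give $1-r_\beta^2\ge\omega^2\delta/(2\delta+\kappa^2)$, which implies the first inequality.

For the second, consider (5.2). The complex matrix $\mathrm{Id}-T_\beta$ has trace $1+\zeta(\omega^2-\beta c^2)$ and determinant $\zeta\omega^2$. Its eigenvalues $\xi_1,\xi_2$ therefore satisfy
$$\frac1{\xi_1}+\frac1{\xi_2}=1+\frac{\delta+i\kappa}{\omega^2}.$$
Taking imaginary parts shows that one of them, say $\xi_1$, has $|\xi_1|\le2\omega^2/\kappa$. Taking real parts gives
$$\sum_{j=1}^2\frac{1-|1-\xi_j|^2}{|\xi_j|^2}=\sum_{j=1}^2\Big(2\operatorname{Re}\frac1{\xi_j}-1\Big)=\frac{2\delta}{\omega^2}.$$
Both summands are nonnegative, by Fejér monotonicity. Hence $1-|1-\xi_1|^2\le8\omega^2\delta/\kappa^2$. Starting at an eigenvector for $\xi_1$ completes the proof. □

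So, for deep projectors, a guarantee of $O(\omega^{-2})$ iterations per digit holds precisely when $\delta$ is at least a constant multiple of $\kappa_\gamma^2$. For $\omega\ll\gamma\le1/2$, the damping $1-\beta$ must be at least of order $\gamma^2$, and this order suffices.

### 5.3 ADRM under the error bound alone

Fixed points that yield no solution are known for DRM with cutters [8] and with three successive reflections [1]. The next example shows that they attract every non-solution starting point in $U$, however small $\gamma$ is. Thus T cannot be weakened to EB when $\beta=1$.

**Proposition 5.5** (Stalling)**.** *For all $\omega,\gamma\in(0,1)$, there are lines $K,U\subset\mathbb R^3$ satisfying EB and a $\gamma$-deep projector such that ADRM, from every $x^0\in U$, satisfies*
$$\lim_{k\to\infty}\operatorname{dist}(P_Ux^k,S)=\frac{\kappa_\gamma^2}{\kappa_\gamma^2+\omega^2}\operatorname{dist}(x^0,S).$$

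*Proof.* Let $U:=\mathbb R(1,0,0)$ and $K:=\mathbb R(c,-\omega,0)$. Then $S=\{0\}$ and EB holds. Identify $(\omega,c,0)$ and $(0,0,1)$ with $1$ and $i$, and use the twisted projector.

The $K^\perp$-component of $u:=(\kappa,0,-\omega)$ is $-i\omega(1+i\kappa)$. Hence $u-\tilde Pu=(0,0,-\omega)$, and (4.1) gives $T_1u=u$.

The map $R_U\tilde R$ is a product of two rotations of $\mathbb R^3$. It is not the identity, because it moves the nonzero points of $K$. It is therefore a rotation with axis $\mathbb Ru$, and $T_1^k$ converges to the projector onto this axis. Consequently $P_Ux^k\to\kappa^2x^0/(\kappa^2+\omega^2)$. □

## 6 ADRM with subgradient projections

The approximation used for computations in [2, Section 8] is the subgradient projector. For $K=\{g\le0\}$ with $g$ convex, it fixes $K$ and is given elsewhere by
$$\tilde Px=x-\frac{g(x)}{\|u(x)\|^2}\,u(x),\qquad u(x)\in\partial g(x).$$
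Its cuts all come from one convex function, so the example of Section 5.1 does not settle this case. We obtain the slowdown differently. The cut normals will revolve around the axis of a thin circular cone, while the error stays close to that axis.

**Theorem 6.1** (Slowdown under Slater's condition)**.** *Let $2\omega^2\le\gamma^2$ and $\rho:=1-\omega^4/\kappa_\gamma^2$. There are a convex function $g:\mathbb R^7\to\mathbb R$, a subspace $U$ and a point $x^0\in U$ such that, with $K:=\{g\le0\}$:*

(i) *$g$ is negative at some point of $U$, and T holds;*

(ii) *every subgradient projector of $g$ is $\gamma$-deep on $\mathbb R^7$;*

(iii) *$g$ is differentiable at every ADRM iterate, and both $(x^k)$ and $(P_Ux^k)$ have rate exactly $\rho$.*

*Proof.* Write $\kappa:=\kappa_\gamma$. The hypothesis gives $\omega\le c$ and $\rho\ge1-\omega^2/2>c$.

*Step 1: a revolving sequence.* Since $1-\rho\le\omega\rho/c\le1$, there is $z\in\mathbb C$ with $|z|=\rho$ and $|1-z|=\omega\rho/c$. Let $H(t):=\omega^2/(1-t)+c^2/t$. Then
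$$H(z)=\frac{c^2(1-\bar z)}{\rho^2}+\frac{c^2\bar z}{\rho^2}=\frac{c^2}{\rho^2}.$$
Set $A:=H(\rho)-1$ and $B:=1-H(z)$. From $c<\rho<1$ we get $0<A<\omega^2/(1-\rho)$ and $0<B<\omega^2$. Hence $AB<\kappa^2$.

In $V:=\mathbb R\times\mathbb C$, define
$$m_k:=\big(\sqrt B\,\rho^k,\ \sqrt A\,z^k\big),\qquad y_k:=\omega\Big(\frac{\sqrt B\,\rho^k}{1-\rho},\ \frac{\sqrt A\,z^k}{1-z}\Big).$$
Then $y_{k+1}=y_k-\omega m_k$, and
$$b_k:=\omega y_k+c^2m_{k-1}=\big(\sqrt B\,(1+A)\rho^k,\ \sqrt A\,(1-B)z^k\big).$$
The function
$$\ell(t,\eta):=\frac{\sqrt B\,t+\sqrt A\,|\eta|}{\sqrt{A+B}}$$
is convex, positively homogeneous and $1$-Lipschitz on $V$. Substitution gives
$$\ell(b_k)=\|m_k\|,\qquad\nabla\ell(b_k)=\frac{m_k}{\|m_k\|},\qquad\|b_k\|^2=(1+AB)\|m_k\|^2.\tag{6.1}$$
Since $1+AB<1+\kappa^2=1/(1-\gamma^2)$, it follows that
$$\ell(b_k)>\sqrt{1-\gamma^2}\,\|b_k\|.\tag{6.2}$$

*Step 2: the instance.* In $V\times\mathbb R\times V=\mathbb R^7$, let
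$$U:=V\times\mathbb R\times\{0\},\qquad L(y,a,w):=\omega y+cw.$$
Then $L^*m=(\omega m,0,cm)$ and $LL^*=\mathrm{Id}$. The middle coordinate serves only to let the iteration start in $U$.

With $e:=(1,0)\in V$ and parameters $\varepsilon,M>0$, put
$$p^0:=(y_1,0,-cm_0),\qquad v^0:=(\omega m_0+\varepsilon e,\ M,\ cm_0).$$
Since $\langle e,y_1\rangle>0$, we can fix $\varepsilon$, independently of $M$, so that $\langle v^0,p^0\rangle\ge0$. Define
$$g_1(x):=\ell(Lx),\qquad g_2(x):=\frac{\langle v^0,x-p^0\rangle}{\|v^0\|},\qquad K:=\{g_1\le0\}\cap\{g_2\le0\}.$$
Then $0\in K$. Both functions are negative at $(-e,a,0)\in U$ when $a$ is sufficiently negative.

The signed distance $\Delta(x):=\operatorname{dist}(x,K)-\operatorname{dist}(x,\mathbb R^7\setminus K)$ is convex and $1$-Lipschitz. Set
$$g:=\max\big\{g_1,\ g_2,\ \sqrt{1-\gamma^2}\,\Delta\big\}.$$
Then $\{g\le0\}=K$, and $g$ is negative at the point just mentioned. All subgradients of $g$ have norm at most $1$. So, outside $K$, any subgradient projector satisfies
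$$\|x-\tilde Px\|\ge g(x)\ge\sqrt{1-\gamma^2}\operatorname{dist}(x,K).$$
Definition 2.3(ii) follows from the subgradient inequality. This proves (ii).

By Fact 2.2, every normal to $K$ has the form $u=L^*m+tv^0$, where $t\ge0$ and $m$ lies in the polar of the cone $\{\ell\le0\}$. That cone contains $-e$, so $\langle m,e\rangle\ge0$. Hence $\bar m:=m+tm_0$ also satisfies $\langle\bar m,e\rangle\ge0$, and
$$\|u''\|=c\|\bar m\|,\qquad\|u'\|\ge\|\omega\bar m+t\varepsilon e\|\ge\omega\|\bar m\|.$$
Thus $\|u'\|\ge\omega\|u\|$, which completes (i).

*Step 3: the iterates.* Put
$$x^0:=p^0+v^0\in U,\qquad x^k:=(y_k,0,cm_{k-1})\quad(k\ge1).$$
We claim that this is the ADRM sequence when $M$ is large.

At $x^0$ we have $g_2(x^0)=\|v^0\|\ge M$. On the other hand, $g_1(x^0)$ and $\|p^0\|$ do not depend on $M$, and $\Delta(x^0)\le\|x^0\|\le\|v^0\|+\|p^0\|$. So for large $M$ only $g_2$ is active at $x^0$. Then $\tilde Px^0=p^0$, and (4.1) gives $T_1x^0=x^1$.

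For $k\ge1$ we have $Lx^k=b_k$. Let $E$ be the norm of $v^0$ with its middle coordinate deleted, which does not depend on $M$. Every $x$ with zero middle coordinate satisfies $\langle v^0,x-p^0\rangle\le E\|x\|$. This applies to $x^k$, and also to its projection $x^k-L^*b_k$ onto $\ker L$. Lowering the middle coordinate of that projection by $E\|x^k\|/M$ therefore gives a point of $K$. Consequently,
$$g_2(x^k)\le\frac{E\|x^k\|}{M},\qquad\Delta(x^k)\le\|b_k\|+\frac{E\|x^k\|}{M}.$$
Each of $\|x^k\|$, $\|b_k\|$ and $\ell(b_k)$ equals $\rho^k$ times a positive constant independent of $k$ and $M$. By (6.2), a single large $M$ makes $g_1$ the only active function at all $x^k$ with $k\ge1$. Now (6.1) gives $x^k-\tilde Px^k=L^*m_k$, and so
$$T_1x^k=(y_k-\omega m_k,\,0,\,cm_k)=x^{k+1}.$$

Finally, $\ell(y)\le0$ whenever $(y,a,0)\in S$. Since $\ell$ is $1$-Lipschitz, for $k\ge1$ we obtain
$$0<\rho^k\ell(y_0)=\ell(y_k)\le\operatorname{dist}(P_Ux^k,S)\le\operatorname{dist}(x^k,S)\le\|x^k\|=\rho^{k-1}\|x^1\|.$$
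This proves (iii). □

By (4.3), this example has
$$1-\rho^2\le\Big(2+\frac{4\omega^2}{\kappa_\gamma^2}\Big)\Lambda(\omega,\kappa_\gamma).$$
So, for fixed $\gamma$ and $\omega\to0$, subgradient projections come within a factor $2+o(1)$ of the largest cost possible for any $\gamma$-deep projector.

## 7 Final remarks

For fixed $\gamma$, the $O(\omega^{-2})$ guarantee of [2] extends to $T_\beta$ for every fixed $\beta<1$. It fails at the Douglas-Rachford endpoint $\beta=1$. There the error bound alone does not ensure convergence to a solution, and under transversality the worst-case cost has order $\omega^{-4}$.

Two constants remain undetermined. For non-affine $K$ and projectors known only to satisfy Definition 2.3, the bounds in Corollary 5.3(iii) differ by the factor $(1+\gamma)/(1-\gamma)$. For subgradient projectors, we do not know whether the factor $2$ after Theorem 6.1 is necessary.
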